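# Sharp Limits on Benign Nonconvex Formulations of Tensor and Sparse Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank matrices can be recovered by minimizing a nonconvex function that has no spurious second-order points, with about as many parameters and measurements as degrees of freedom. We prove that nothing comparable exists for low-rank tensors or sparse vectors, whatever polynomial parameterization and regularizer are chosen. Consider a formulation with \(p\) parameters whose landscape is benign under a restricted isometry property (RIP) that costs \(m\) Gaussian measurements. For order-\(d\) tensors of rank \(r^\star\), either \(p\gtrsim n^d\), or both \(p\) and \(m\) are at least \(r^\star n^{\lceil d/2\rceil}\). For \(k\)-sparse vectors in \(\mathbb R^N\), we must have \(p\cdot\min\{p,m\}\gtrsim kN\). Both bounds are unconditional, and both hold and are sharp up to logarithmic factors. The first is attained by factoring a matrix unfolding. The second is attained by a new family of formulations with as few as \(O(\sqrt{kN}\log N)\) parameters.

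## 1 Introduction

A structured recovery problem asks for an unknown vector \(z\) in a known cone \(\mathcal K\subseteq\mathbb R^N\), given linear measurements \(b=Az\). The nonconvex approach chooses a parameterization \(\Phi:\mathbb R^p\to\mathbb R^N\) and a regularizer \(R\), and applies local optimization to

\[
\min_{\theta\in\mathbb R^p} f(\theta)\qquad\text{where}\qquad f(\theta)\overset{\rm def}=\tfrac12\|A\Phi(\theta)-b\|^2+R(\theta). \tag{P}
\]

Local methods find *second-order points*, at which \(\nabla f(\theta)=0\) and \(\nabla^2f(\theta)\succeq0\). A global guarantee says that every such point recovers \(z\). The usual hypothesis is the following. Throughout, a cone is a set other than \(\{0\}\) that is closed under multiplication by all real scalars.

**Definition 1.1** (Restricted isometry). Let \(\mathcal T\supseteq\mathcal K\) be a cone and let \(0<\delta<1\). The matrix \(A\) satisfies \((\delta,\mathcal T)\)-RIP if

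\[
(1-\delta)\|e\|^2\le\|Ae\|^2\le(1+\delta)\|e\|^2\qquad\text{for all }e\in\mathcal T.
\]

The *width* of \(\mathcal T\) is \(w=\mathbb E\sup\{\langle g,e\rangle:e\in\mathcal T,\ \|e\|=1\}\), where \(g\) is standard Gaussian.

For fixed \(\delta\), a Gaussian matrix satisfies this condition once it has on the order of \(w^2\) rows [23]. Thus \(w^2\) is the sample cost of a guarantee.

For low-rank matrices, the factorization \(\Phi(X)=XX^T\) with \(X\in\mathbb R^{n\times r}\) has no spurious second-order points when \(\delta\) is small [4, 9]. Zhang [26] proved that \(\delta<1/(1+\sqrt{r^\star/r})\) suffices for a ground truth of rank \(r^\star\le r\). Every fixed \(\delta<1\) can therefore be handled by overparameterizing by a constant factor, with \(p\) and \(w^2\) both of order \(nr^\star\).

This suggests a general recipe: when a landscape has spurious points, add a few parameters, and perhaps change the parameterization or the regularizer. We determine what the recipe costs for two other basic models. To do so, we quantify over all formulations.

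**Definition 1.2** (Benign formulation). A *formulation* is a pair of polynomial maps \(\Phi:\mathbb R^p\to\mathbb R^N\) and \(R:\mathbb R^p\to[0,\infty)\), of degree at most \(D\ge1\), such that (P) attains its infimum for every injective \(A\) and every \(b\). Its *size* is

\[
s\overset{\rm def}=p\log(2D).
\]

It is *\((\delta,\mathcal T)\)-benign for \(\mathcal K\)* if, whenever \(A\) satisfies \((\delta,\mathcal T)\)-RIP and \(b=Az\) for a unit vector \(z\in\mathcal K\),

\[
\nabla f(\theta)=0,\quad\nabla^2f(\theta)\succeq0\qquad\Longrightarrow\qquad\|\Phi(\theta)-z\|\le\tfrac12 .
\]

The attainment condition keeps the implication from being vacuous. Otherwise, the definition asks for very little. The formulation may depend on \(\mathcal K,\mathcal T,\delta\), and it knows the norm of \(z\). Its coefficients may be arbitrarily large, it need not be efficient to evaluate, and its image need not lie in \(\mathcal K\). It cannot depend on \(A\) or \(b\).

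### 1.1 Main Results

Below, \(c,C>0\) denote absolute constants, and \(c_d,C_d>0\) depend only on \(d\). The rank of a tensor is its CP rank.

**Theorem 1.3** (Tensors). *Let \(d\ge3\), \(n\ge2\) and \(1\le r^\star\le n^{\lfloor d/2\rfloor}\). Let \(\mathcal K\subseteq(\mathbb R^n)^{\otimes d}\) be the tensors of rank at most \(r^\star\).*

- *Every \((\delta,\mathcal T)\)-benign formulation satisfies*
\[
s\ge c\,\delta^2n^d\qquad\text{or}\qquad\min\{s,w^2\}\ge c_d\,\delta^2\,\frac{r^\star n^{\lceil d/2\rceil}}{\log^dn}.
\]
- *For every \(\delta<1\), there are a cone \(\mathcal T\) and a formulation of degree 2 with*
\[
\max\{s,w^2\}\le C\,r^\star n^{\lceil d/2\rceil}/(1-\delta)^2
\]
*whose second-order points all satisfy \(\Phi(\theta)=z\) under \((\delta,\mathcal T)\)-RIP.*

The second formulation reshapes the tensor into a matrix and factors that matrix. It discards most of the tensor structure. Yet for fixed \(\delta\), no formulation of size \(o(n^d)\) improves on it by more than logarithmic factors, in either parameters or measurements. A rank-one tensor of order three has fewer than \(3n\) degrees of freedom, but a benign landscape for it requires about \(n^2\) parameters.

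The direct analogue of the matrix hypothesis takes \(\mathcal T\) to be the tensors of some fixed rank, for which \(w^2=O(n)\) [21]. Under that hypothesis, for any fixed \(\delta>0\), a benign formulation must have size \(\Omega(n^d)\). This is the cost of storing the whole tensor.

For sparse vectors, parameters and measurements can be traded against each other.

**Theorem 1.4** (Sparse vectors). *Let \(N\ge2\) and \(1\le k\le N\). Let \(\mathcal K\subseteq\mathbb R^N\) be the \(k\)-sparse vectors.*

- *Every \((\delta,\mathcal T)\)-benign formulation satisfies*
\[
s\cdot\min\{s,w^2\}\ge c\,\delta^4\,kN/\log^2N .
\]
- *For every \(\delta<1\), every \(0<\epsilon\le1/2\) and every integer \(1\le\ell\le\sqrt{N/k}\), there are a cone \(\mathcal T\) and a formulation of degree 4 with*
\[
s\le\frac{C}{(1-\delta)^2\epsilon^4}\cdot\frac{N\log N}{\ell},\qquad w^2\le\frac C{\epsilon^2}\,k(\ell+\log N),
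\]
*whose second-order points all satisfy \(\|\Phi(\theta)-z\|\le\epsilon\|z\|\) under \((\delta,\mathcal T)\)-RIP.*

Up to logarithms, the smallest benign formulation therefore has \(\sqrt{kN}\) parameters. At the usual sample size \(w^2\approx k\log N\), it has \(N\).

A weaker form of this trade-off holds for every model that is spread evenly over its ambient space.

**Theorem 1.5** (Square-root law). *Suppose that \(\mathcal K\) supports a random unit vector \(\zeta\) with \(\mathbb E\zeta\zeta^T=I/N\). Then every \((\delta,\mathcal T)\)-benign formulation satisfies*

\[
s\cdot\min\{s,w^2\}\ge c\,\delta^2N .
\]

The hypothesis holds whenever \(\mathcal K\) contains an orthonormal basis. For example, every tensor network model on \(d\) sites that contains the rank-one tensors needs size \(\Omega(\delta n^{d/2})\). The theorem also identifies what is special about matrices: a rank-one matrix already has about \(\sqrt N\) degrees of freedom, so the law costs nothing.

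In all three lower bounds, the counterexample has a second-order point with \(\Phi(\theta)\) nearly orthogonal to \(z\). If \(R\) is coercive, as with weight decay, then the counterexample needs only \(O(w^2/\delta^2)\) measurements.

### 1.2 Related Work

The benign landscape of matrix sensing was established by Bhojanapalli, Neyshabur, and Srebro [4] and by Ge, Jin, and Zheng [9]. Zhang, Sojoudi, and Lavaei [28] obtained a sharp RIP threshold by optimizing over counterexamples. Zhang [26, 27] extended that approach to overparameterization, and McRae and Zhang [17] treated nuclear-norm regularization. Waldspurger and Waters [24] proved rank lower bounds for factored semidefinite programs. These negative results concern particular factorizations.

For tensors, Levin, Kileel, and Boumal [15] showed that the standard multilinear parameterizations have second-order points that are not even stationary for the original problem. Positive results on local minima of Tucker and tree tensor networks [7, 8] do not exclude such points. The rate \(r^\star n^{\lceil d/2\rceil}\) is the sample complexity of the convex unfolding method of Mu, Huang, Wright, and Goldfarb [19]. The upper bound in Theorem 1.3 combines their unfolding with known matrix arguments [10, 26], and we do not claim it as new. With Gaussian measurements, a spectral initialization reduces the sample size to about \(n^{d/2}\) [16]. For odd \(d\), Theorem 1.3 shows that an RIP-based global guarantee of size \(o(n^d)\) cannot match this.

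The closest result in spirit is due to Dudeja and Hsu [6]. They bound the product of samples, memory and passes for tensor PCA, and conclude that fast algorithms must be overparameterized. Their bounds weaken as the number of iterations grows, whereas a benign landscape places no limit on that number. Our question is also a nonconvex counterpart of the study of extended formulations begun by Yannakakis [25].

For sparse vectors, the standard smooth formulation is the Hadamard parameterization [12], which has \(2N\) parameters. Our construction combines matrix factorization with the expander hashing used in combinatorial compressed sensing [3].

## 2 Background: Counterexamples from Curvature

The technique of [26, 28] fixes a candidate point and a ground truth, and then searches for \(A\). Write \(x=\Phi(\theta)\) and \(J=D\Phi(\theta)\). For \(b=Az\), we have

\[
\begin{aligned}
\nabla f(\theta)&=J^TA^TA(x-z)+\nabla R(\theta),\\
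\nabla^2f(\theta)&=J^TA^TAJ+\sum_{i}[A^TA(x-z)]_i\nabla^2\Phi_i(\theta)+\nabla^2R(\theta).
\end{aligned}\tag{2.1}
\]

Hence \(A\) matters only through the vector \(A^TA(x-z)\) and the matrix \(J^TA^TAJ\).

When \(R=0\), a dimension count already produces a counterexample. The same count underlies Kuiper's bound on the codimension of tight immersions [14]. It requires no bound on the degree, and it gives a true local minimum.

**Proposition 2.1.** *Let \(\mathcal K\) be as in Theorem 1.5. Let \(R=0\), and let \(\Phi\) be any \(C^2\) map whose image has \(0\) in its closure. If \(p(p+3)/2<\delta^2N\), then there exist a unit \(z\in\mathcal K\) and an \(A\) satisfying \((\delta,\mathbb R^N)\)-RIP for which (P) has a local minimum with \(\|\Phi(\theta)-z\|>1/2\).*

*Proof.* The rank of \(D\Phi\) is locally constant on a dense set. Choose \(\theta\) in this set with \(\|x\|\) small. By the constant rank theorem, \(\Phi\) maps a neighborhood of \(\theta\) onto a \(C^2\) submanifold of dimension at most \(p\). The first and second derivatives at \(x\) of a chart of this submanifold span a space \(O\) of dimension at most \(p(p+3)/2\).

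By averaging, some unit \(z\in\mathcal K\) has \(\|P_Oz\|^2\le p(p+3)/(2N)<\delta^2\). If \(\|x\|\) was chosen small enough, then \(e=x-z\) satisfies \(\|P_Oe\|\le\delta\|e\|\) and \(\|e\|>1/2\). A scaled reflection gives a symmetric \(\Delta\) with \(\|\Delta\|\le\delta\) and \(\Delta e=-P_Oe\). Set \(A=(I+\Delta)^{1/2}\), so that \(A^TAe\perp O\). By (2.1), the loss has zero gradient and positive definite Hessian in the chart. ∎

This argument has three limitations. It does not allow a regularizer. It stops at \(p\approx\sqrt N\), because the second derivatives can then span the whole space. It also says nothing about the number of measurements. To go further, we must control the *magnitude* of the second derivatives at some point, knowing nothing about \(\Phi\) and \(R\) beyond their degree.

## 3 Innovations in Our Proof

We choose the spurious point first and the ground truth afterwards. The point comes from an auxiliary problem that contains no signal. We show that it remains a second-order point under a large family of changes to the data, and we then hide a ground truth within that family.

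### 3.1 A second-order point that tolerates a spectral ball

Fix a base matrix \(A_0\) with \(N\) columns. For \(a\in\mathbb R^N\), define

\[
g_a(\theta)\overset{\rm def}=\tfrac12\|A_0\Phi(\theta)\|^2+\tfrac12(\langle a,\Phi(\theta)\rangle-1)^2+R(\theta).
\]

This is (P) with matrix \([A_0;a^T]\) and data \([0;1]\). Call a linear map \(B(v)=\sum_iv_iB_i\) into the symmetric \(p\times p\) matrices a *normalized pencil* if \(\sum_iB_i^2\preceq I\).

**Theorem 3.1** (Spectral ball). *Suppose that \(g_a\) attains its infimum for every \(a\). Let \(\sigma>0\), and let \(\mathcal N\subseteq\mathbb R^N\) be a closed convex set of standard Gaussian measure at least \(3/4\). Then there exist \(\theta\in\mathbb R^p\), \(\bar y\in\mathcal N\), \(L\in\mathbb R^{N\times N}\) and a normalized pencil \(B\) such that*

\[
\|\bar y\|^2+\|I-L\|_F^2\le Cs,
\]

*and \(\theta\) is a second-order point of \(g_a\) for every \(a=\sigma(\bar y+Lv)\) with \(\|B(v)\|\le1/2\).*

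When \(s\ll N\), the matrix \(L\) is close to the identity in most directions. So every formulation has a point at which it can detect a signal no better than a single linear spectral test can.

### 3.2 Hiding a ground truth

**Definition 3.2.** A random vector \(\zeta\in\mathcal K\) is *\((p,h,\lambda)\)-hidden* if:

1. \(\mathbb E\zeta\zeta^T=I/N\) and \(\mathbb P(\|\zeta\|\ge1/2)\ge3/4\);
2. for every normalized \(p\times p\) pencil \(B\), there is a projection \(\Pi\) that zeroes at most \(h\) coordinates and satisfies \(\mathbb E\|B(\Pi\zeta)\|\le1/\lambda\).

**Theorem 3.3** (Counterexample). *There is an absolute constant \(0<c_0<1/2\) with the following property. Suppose that \(\mathcal K\) supports a \((p,h,\lambda)\)-hidden vector, and that a formulation with \(p\) parameters satisfies*

\[
s+h\le c_0\delta^2N,\qquad\min\{s,w^2\}\le c_0\delta^2\lambda^2 .
\]

*Then there exist a matrix \(A\) satisfying \((\delta,\mathcal T)\)-RIP, a unit \(z\in\mathcal K\), and a second-order point \(\theta\) of (P) with*

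\[
|\langle\Phi(\theta),z\rangle|\le\tfrac1{10}\|\Phi(\theta)\| .
\]

*In particular, the formulation is not benign. If \(R\) is coercive, then \(A\) can be chosen with \(O(w^2/\delta^2)\) rows.*

What remains is a question about random matrices, which no longer involves the formulation.

**Lemma 3.4.** *The following cones support a \((p,h,\lambda)\)-hidden vector.*

1. *The cone of Theorem 1.5, with \(h=0\) and \(\lambda^2=N/p\).*
2. *The cone of Theorem 1.3, if \(N=n^d\ge\max\{p,15\}\), with \(h=0\) and \(\lambda^2=c_d\,r^\star n^{\lceil d/2\rceil}/\log^dn\).*
3. *The cone of Theorem 1.4, if \(N\ge\max\{p,15\}\), with any integer \(0\le h<N\) and*
\[
\lambda^2=c\min\Big\{\frac N{\log N},\ \frac{k(h+1)}{p\log^2N}\Big\}.
\]

### 3.3 Proof of the Main Results

Consider a benign formulation and write \(\mu=\min\{s,w^2\}\). We always have \(s\ge p\log2\) and \(w^2\ge2/\pi\).

Suppose first that \(s>c_0\delta^2N/30\). This is the first alternative in Theorem 1.3, and it implies the conclusion of Theorem 1.5. In Theorem 1.4, the cone \(\mathcal T\) contains a \(k\)-dimensional subspace, so \(w^2\ge2k/\pi\). Hence \(\mu\ge c\delta^2k\) and \(s\mu\ge c\delta^4kN\).

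Suppose now that \(s\le c_0\delta^2N/30\). Then \(N\ge\max\{p,15\}\). Theorem 3.3 forces \(\mu>c_0\delta^2\lambda^2\) for every hidden vector with \(h\le c_0\delta^2N/2\). Parts 1 and 2 of Lemma 3.4 now give Theorem 1.5 and the lower bound in Theorem 1.3.

For Theorem 1.4, use part 3 with \(h=\lfloor c_0\delta^2N/2\rfloor\). It gives

\[
\mu\ge c\,\delta^2N/\log N\qquad\text{or}\qquad\mu\ge c\,\delta^4kN/(p\log^2N).
\]

The claim follows from \(s\mu\ge\mu^2\) in the first case, and from \(s\ge p\log2\) in the second. The upper bounds are Propositions 7.1 and 7.3. ∎

We prove Theorem 3.1 in Section 5, Theorem 3.3 and Lemma 3.4 in Section 6, and the upper bounds in Section 7.

## 4 Preliminaries

### 4.1 Notation

The norm \(\|\cdot\|\) is Euclidean for vectors and spectral for matrices. We write \(\|\cdot\|_F\), \(\|\cdot\|_*\) and \(\|\cdot\|_{S_j}\) for the Frobenius, nuclear and Schatten norms. Commas and semicolons denote horizontal and vertical concatenation. For a subspace \(V\), the orthogonal projection onto it is \(P_V\), and the standard Gaussian measure on it is \(\gamma_V\). Constants in \(O(\cdot)\) are absolute in Sections 5 to 7.

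### 4.2 Standard tools

We use Sard's theorem, the area formula, and the following facts.

**Bézout's bound.** A system of \(q\) polynomial equations of degree at most \(D'\) in \(q\) unknowns has at most \((D')^q\) nondegenerate solutions.

**Hypercontractivity** [13]. A polynomial \(P\) of degree at most \(q\) in Gaussian variables satisfies \(\|P\|_{L^4}\le3^{q/2}\|P\|_{L^2}\). By Hölder's inequality, \(\|P\|_{L^2}\le3^q\|P\|_{L^1}\).

**Gaussian concentration.** If \(F\) is 1-Lipschitz, then \(\operatorname{Var}F(g)\le1\) and \(\mathbb P(F(g)\le\mathbb EF(g)-t)\le e^{-t^2/2}\). Taking \(F\) to be the distance to a closed set \(S\subseteq V\), with \(g\) distributed as \(\gamma_V\), gives

\[
\mathbb E\operatorname{dist}(g,S)^2\le1+2\log(1/\gamma_V(S)). \tag{4.1}
\]

**Prékopa's theorem** [20]. Marginals of log-concave functions are log-concave.

**Matrix deviation** [23, Theorem 9.1.1]. If \(G\) has \(m\) rows and independent \(N(0,1/m)\) entries, then for every bounded set \(S\),

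\[
\mathbb E\sup_{v\in S}\big|\|Gv\|-\|v\|\big|\le Cm^{-1/2}\,\mathbb E\sup_{v\in S}|\langle g,v\rangle|. \tag{4.2}
\]

**Noncommutative Khintchine inequality** [5]. For independent signs \(\varepsilon_i\), matrices \(M_i\) and an integer \(j\ge1\),

\[
\mathbb E\Big\|\sum_i\varepsilon_iM_i\Big\|_{S_{2j}}^{2j}\le(2j)^j\Big(\|[M_1,M_2,\dots]\|_{S_{2j}}^{2j}+\|[M_1;M_2;\dots]\|_{S_{2j}}^{2j}\Big). \tag{4.3}
\]

**Matrix Bernstein inequality** [22, Theorem 6.1.1]. For independent centered symmetric \(p\times p\) matrices with \(\|X_l\|\le U\),

\[
\mathbb E\Big\|\sum_lX_l\Big\|\le\Big(2\log(2p)\,\Big\|\sum_l\mathbb EX_l^2\Big\|\Big)^{1/2}+\tfrac13U\log(2p). \tag{4.4}
\]

## 5 Derivation of the Spectral Ball

Once a point and its residual are fixed, the vectors \(a\) that make it a second-order point form a convex set. We show that one of these sets has large Gaussian measure within its affine hull, and then extract a spectral ball from it. A perturbation, removed at the end, deals with degeneracies.

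### 5.1 A nondegenerate perturbation

Let \(q=p+1\) and \(\psi=\tfrac12\|A_0\Phi\|^2+R\). Fix \(0<\eta\le1\). By Sard's theorem, we can choose \(\|\theta^\circ\|\le1\) so that

\[
\psi_\eta(\theta)=\psi(\theta)+\tfrac\eta2\|\theta-\theta^\circ\|^2
\]

has only nondegenerate critical points. For \(Y=[y;y';y'']\in\mathbb R^N\times\mathbb R^p\times\mathbb R\), define

\[
\Psi(\theta)=[\Phi(\theta);\eta\theta;\eta],\qquad F_Y(\theta)=\psi_\eta(\theta)+\tfrac12\big(\sigma\langle Y,\Psi(\theta)\rangle-1\big)^2 .
\]

**Lemma 5.1.** *There is a radius \(r_0\), independent of \(\eta\), such that for standard Gaussian \(Y\), with probability at least \(3/4\), the function \(F_Y\) has a global minimizer with \(\|\theta\|\le r_0\).*

*Proof.* Let \(\theta^*\) be a minimizer of \(g=g_{\sigma y}\) of least norm, and let \(g^*=g(\theta^*)\). Write

\[
\iota(\theta)=\sigma|\langle y',\theta\rangle+y''|,\qquad G(\theta)=F_Y(\theta)-\tfrac\eta2\|\theta-\theta^\circ\|^2 .
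\]

The triangle inequality in \(\mathbb R^2\) gives \(|\sqrt{2G}-\sqrt{2g}|\le\eta\iota\). Therefore

\[
G(\theta)\ge g^*-\eta\,\iota(\theta)\sqrt{2g^*},\qquad G(\theta^*)\le g^*+\eta\,\iota(\theta^*)\sqrt{2g^*}+\tfrac\eta2\iota(\theta^*)^2 .
\]

The function \(F_Y\) is coercive, so it has a global minimizer \(\theta\). From \(F_Y(\theta)\le F_Y(\theta^*)\) we obtain

\[
\|\theta-\theta^\circ\|^2\le\|\theta^*-\theta^\circ\|^2+2\big(\iota(\theta)+\iota(\theta^*)\big)\sqrt{2g^*}+\iota(\theta^*)^2 .
\]

The right side grows at most linearly in \(\|\theta\|\). Hence \(\|\theta\|\) is bounded in terms of \(\sigma\), \(\|Y\|\), \(\|\theta^*\|\) and \(g^*\), none of which depends on \(\eta\). Take \(r_0\) to be a \(3/4\)-quantile of this bound. ∎

### 5.2 A cell of large measure

A point \(\theta\) is critical for \(F_Y\) with residual \(\rho\) exactly when

\[
\rho\sigma D\Psi(\theta)^TY=\nabla\psi_\eta(\theta),\qquad\sigma\langle Y,\Psi(\theta)\rangle=1-\rho. \tag{5.1}
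\]

A solution with \(\rho=0\) must be one of the countably many critical points of \(\psi_\eta\), and each of those confines \(Y\) to a hyperplane. So almost surely there is no such solution.

Fix \(\omega=(\theta,\rho)\) with \(\rho\ne0\). The first equation in (5.1) determines \(y'\), and the second then determines \(y''\). We write the solution as

\[
[y';y'']=\Gamma(\omega,y),
\]

where \(\Gamma\) is smooth, and is affine in \(y\). Thus (5.1) defines an affine subspace \(E_\omega=o_\omega+V_\omega\) of codimension \(q\), where we take \(o_\omega\perp V_\omega\). On this subspace, the Hessian \(\nabla^2F_Y(\theta)\) equals

\[
Q_\omega(Y)=\nabla^2\psi_\eta(\theta)+\rho^{-2}\nabla\psi_\eta(\theta)\nabla\psi_\eta(\theta)^T-\rho\sigma\sum_{i=1}^Ny_i\nabla^2\Phi_i(\theta),
\]

which is affine in \(Y\). Define the closed convex *cell* and its measure by

\[
S_\omega=\{Y\in E_\omega:Q_\omega(Y)\succeq0,\ y\in\mathcal N\},\qquad\pi_\omega=\gamma_{V_\omega}(S_\omega-o_\omega).
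\]

**Lemma 5.2.** *Some \(\omega\) with \(\|\theta\|\le r_0\) satisfies \(\|o_\omega\|^2+\log(1/\pi_\omega)\le Cs\).*

*Proof.* We count the solutions of (5.1) in two ways, following the Kac–Rice method [1]. Let \(P_\omega(Y)=\det\partial_\omega\Gamma(\omega,y)\). This is a polynomial of degree at most \(q\) in \(Y\).

Let \(Y\sim N(0,\tau^2I)\), and let \(\chi\ge0\) be Borel. Apply the area formula to \(\Gamma(\cdot,y)\) and integrate over \(y\). This yields

\[
\mathbb E\sum_{\omega:\,Y\in E_\omega}\chi(\omega,Y)=\tau^{-q}\int e^{-\|o_\omega\|^2/2\tau^2}\,\mathbb E\big[\chi(\omega,o_\omega+\tau\xi)\,|P_\omega(o_\omega+\tau\xi)|\big]\,d\nu(\omega). \tag{5.2}
\]

Here \(\xi\) has law \(\gamma_{V_\omega}\). The measure \(\nu\) has density \((2\pi)^{-q/2}\) divided by the volume factor of the affine map \(y\mapsto[y;\Gamma(\omega,y)]\). In particular, \(\nu\) does not depend on \(\tau\) or \(\chi\).

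*Upper count.* By Sard's theorem, \([y';y'']\) is almost surely a regular value of \(\Gamma(\cdot,y)\). The system (5.1) is the equation \([y';y'']-\Gamma(\omega,y)=0\) multiplied by an invertible matrix. So every preimage is a nondegenerate solution of (5.1), and Bézout's bound allows at most \((2D)^q\) of them. Taking \(\chi=1\) in (5.2), we obtain

\[
\int e^{-\|o_\omega\|^2/8}\,\mathbb E|P_\omega(o_\omega+\tau\xi)|\,d\nu\le(6D)^q\qquad\text{for }2\le\tau\le3 .
\]

We transfer this bound to \(\tau=1\) by interpolation at the nodes \(\tau_j=2+j/q\), for \(0\le j\le q\). By Lagrange's formula, every univariate polynomial \(P\) of degree at most \(q\) satisfies

\[
|P(1)|\le\sum_{j=0}^q\frac{(2q)^q}{j!\,(q-j)!}\,|P(\tau_j)| .
\]

The coefficients sum to \((4q)^q/q!\le(4e)^q\). Applying this to \(\tau\mapsto P_\omega(o_\omega+\tau\xi)\) gives

\[
\int e^{-\|o_\omega\|^2/8}\,\mathbb E|P_\omega(o_\omega+\xi)|\,d\nu\le(24eD)^q. \tag{5.3}
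\]

*Lower count.* Let \(\tau=1\). With probability at least \(1/2\), we have \(y\in\mathcal N\) and the event of Lemma 5.1 holds. Then \(Y\in S_\omega\) for some \(\omega\) with \(\|\theta\|\le r_0\). Let \(\chi\) be the indicator of this condition on \((\omega,Y)\). By (5.2), Cauchy–Schwarz and hypercontractivity,

\[
\tfrac12\le3^q\int_{\|\theta\|\le r_0}e^{-\|o_\omega\|^2/2}\,\pi_\omega^{1/2}\,\mathbb E|P_\omega(o_\omega+\xi)|\,d\nu. \tag{5.4}
\]

Comparing (5.3) and (5.4), some \(\omega\) with \(\|\theta\|\le r_0\) satisfies

\[
e^{-3\|o_\omega\|^2/8}\,\pi_\omega^{1/2}\ge\tfrac14(72eD)^{-q}.
\]

Taking logarithms proves the claim. ∎

### 5.3 From a large cell to a spectral ball

The centering step below is a Gaussian version of an argument of Milman and Pajor [18].

**Lemma 5.3.** *Let \(E=o+V\) be an affine subspace of codimension \(q\) in \(\mathbb R^{N+q}\), with \(o\perp V\). Let \(Q\) be an affine map from \(E\) to the symmetric \(p\times p\) matrices. Suppose that \(Q\succeq0\) on a closed convex set \(S\subseteq E\) with \(\gamma_V(S-o)\ge e^{-t}\). Then there exist \(\bar Y\in S\), a linear map \(\tilde L:\mathbb R^{N+q}\to V\), and a normalized pencil \(\tilde B\) on \(\mathbb R^{N+q}\) such that*

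\[
\|\bar Y\|^2\le\|o\|^2+2t,\qquad\|I-\tilde L\|_F^2\le q+1+4t,
\]

*and \(Q(\bar Y+\tilde Lv)\succeq0\) whenever \(\|\tilde B(v)\|\le1/\sqrt2\).*

*Proof.* There are three steps.

*1. Centering.* Let \(S_0=S-o\), and let \(\xi,\xi'\) be independent with law \(\gamma_V\). Put \(\bar\xi=\mathbb E[\xi\mid\xi\in S_0]\) and \(\bar Y=o+\bar\xi\in S\). Jensen's inequality gives

\[
e^{\|\bar\xi\|^2}\le\mathbb E\big[e^{\langle\bar\xi,\xi\rangle}\mid\xi\in S_0\big]\le e^{t+\|\bar\xi\|^2/2},
\]

so \(\|\bar\xi\|^2\le2t\).

By Prékopa's theorem, the function \(\phi(u)=\gamma_V\{v:u\pm v/\sqrt2\in S_0\}\) is log-concave. The variables \(u=(\xi+\xi')/2\) and \((\xi-\xi')/\sqrt2\) are independent, so \(\mathbb E\phi(u)=\gamma_V(S_0)^2\). Conditioning on \(\xi,\xi'\in S_0\) multiplies the density of \(u\) by \(\phi/\mathbb E\phi\), and gives \(u\) the mean \(\bar\xi\). Two applications of Jensen's inequality yield

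\[
\log\phi(\bar\xi)\ge\frac{\mathbb E[\phi\log\phi]}{\mathbb E\phi}\ge\log\mathbb E\phi\ge-2t .
\]

Hence \(\mathcal C=\{v\in V:Q(\bar Y\pm v)\succeq0\}\) satisfies \(\gamma_V(\sqrt2\,\mathcal C)\ge e^{-2t}\).

*2. The set \(\mathcal C\) is a spectral ball.* Write \(Q(\bar Y+v)=\bar Q+Q_1(v)\), with \(Q_1\) linear. For \(v\in\mathcal C\) we have \(-\bar Q\preceq Q_1(v)\preceq\bar Q\), so \(Q_1(v)\) vanishes on \(\ker\bar Q\). The set \(\mathcal C\) has positive measure and therefore spans \(V\), so this holds for all \(v\in V\). It follows that

\[
\mathcal C=\{v\in V:\|B_0(v)\|\le1\}\qquad\text{where}\quad B_0(v)=(\bar Q^\dagger)^{1/2}Q_1(v)(\bar Q^\dagger)^{1/2}.
\]

*3. Normalization.* Let \(g\) be standard Gaussian in \(\mathbb R^{N+q}\), and let \(\hat g\) be its nearest point in \(\sqrt2\,\mathcal C\). Define

\[
\tilde L=\mathbb E[\hat gg^T],\qquad\tilde B(v)=B_0(\tilde Lv)/\sqrt2 .
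\]

The coordinates \(g_i\) are orthonormal in \(L^2\). Bessel's inequality and (4.1) give

\[
\|I-\tilde L\|_F^2=\sum_i\|\mathbb E[g_i(g-\hat g)]\|^2\le\mathbb E\|g-\hat g\|^2\le q+1+4t .
\]

For a unit vector \(u\in\mathbb R^p\), Bessel's inequality also gives

\[
\sum_i\|\tilde B_iu\|^2=\tfrac12\sum_i\|\mathbb E[g_iB_0(\hat g)u]\|^2\le\tfrac12\mathbb E\|B_0(\hat g)u\|^2\le1 .
\]

So \(\tilde B\) is normalized. Finally, \(\|\tilde B(v)\|\le1/\sqrt2\) means that \(\tilde Lv\in\mathcal C\). ∎

### 5.4 Proof of Theorem 3.1

For each \(\eta\), apply Lemma 5.3 to the cell from Lemma 5.2. We obtain \(\theta,\bar Y,\tilde L,\tilde B\) such that \(\theta\) is a second-order point of \(F_Y\) at \(Y=\bar Y+\tilde Lv\) whenever \(\|\tilde B(v)\|\le1/\sqrt2\).

All four objects are bounded independently of \(\eta\), so they converge along a sequence \(\eta\to0\). In the limit, let \(\bar y\) be the first \(N\) coordinates of \(\bar Y\), let \(L\) be the leading \(N\times N\) block of \(\tilde L\), and let \(B(v)=\tilde B([v;0])\). Then \(\bar y\in\mathcal N\), the pencil \(B\) is normalized, and the stated norm bounds hold.

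Fix \(v\) with \(\|B(v)\|\le1/2\). For small \(\eta\) in the sequence, the corresponding point is a second-order point of \(F_Y\) at \(Y=\bar Y+\tilde L[v;0]\). These vectors \(Y\) are bounded, and their first \(N\) coordinates tend to \(\bar y+Lv\). Hence \(F_Y\to g_{\sigma(\bar y+Lv)}\) in \(C^2\) on compact sets, and the second-order conditions pass to the limit. ∎

## 6 Hiding the Ground Truth

### 6.1 Proof of Theorem 3.3

Write \(\epsilon=\sqrt{c_0}\,\delta\). The constants in \(O(\cdot)\) do not depend on \(c_0\), which is chosen last. Every normalized pencil satisfies \(\|B(v)\|\le\|v\|\), and \(\mathbb E\|\zeta\|\le1\). So we may assume that \(\lambda\ge1\).

*Step 1: the base matrix.* For a unit vector \(z\), let

\[
\operatorname{dev}(z)=\sup\Big\{\big|\|A_0(e-tz)\|-\|e-tz\|\big|:\ e\in\mathcal T,\ \|e\|=1,\ |t|\le2\Big\}.
\]

We need a matrix \(A_0\) for which every \(g_a\) attains its infimum, and

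\[
\|A_0\|^2=O(\epsilon^2N),\qquad\mathbb E\operatorname{dev}(\zeta/\|\zeta\|)=O(\epsilon). \tag{6.1}
\]

Here \(\zeta/\|\zeta\|\) denotes any fixed unit vector if \(\zeta=0\). In general we take \(A_0=I\), which qualifies because \(\epsilon^2N\ge s\ge\log2\).

If \(R\) is coercive, then attainment is automatic, and we instead take a Gaussian matrix with \(m=\lceil w^2/\epsilon^2\rceil\) rows. It satisfies (6.1) in expectation, by (4.2) and the bound \(\mathbb E\|A_0\|^2=O(1+N/m)\). We fix a realization that satisfies (6.1).

*Step 2: the spurious point.* Apply Theorem 3.1 with

\[
\sigma=80/\lambda,\qquad\mathcal N=\{y:|\langle y,e\rangle|\le4w\|e\|\text{ for all }e\in\mathcal T\}.
\]

Markov's inequality shows that \(\mathcal N\) has measure at least \(3/4\). We obtain \(\theta,\bar y,L,B\).

Let \(\Pi\) be the projection from Definition 3.2, and replace \(L\) and \(B\) by \(L\Pi\) and \(B\circ\Pi\). The second-order property in Theorem 3.1 is preserved. We now have

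\[
\|I-L\|_F^2=O(s+h)=O(\epsilon^2N),\qquad\mathbb E\|B(\zeta)\|\le1/\lambda .
\]

Write \(x=\Phi(\theta)\), \(J=D\Phi(\theta)\) and \(\tilde x=A_0x\). Let \(W\) be the span of \(x\) and the columns of \(J\).

*Step 3: the ground truth.* For every matrix \(M\), we have \(\mathbb E\|M\zeta\|^2=\|M\|_F^2/N\). By Markov's inequality and a union bound, some realization has \(\|\zeta\|\ge1/2\) and gives a unit vector \(z=\zeta/\|\zeta\|\in\mathcal K\) with

\[
\|P_Wz\|+\|z-Lz\|+|\langle\bar y,z\rangle|+\operatorname{dev}(z)=O(\epsilon),\qquad|\alpha|=O(\epsilon)\|\tilde x\|,\qquad\|B(z)\|\le20/\lambda, \tag{6.2}
\]

where \(\alpha=\langle A_0z,\tilde x\rangle\). These bounds are unchanged by \(z\mapsto-z\). Choose the sign so that \(\alpha\le0\) if \(\|\tilde x\|\le1\), and \(\alpha\ge0\) otherwise.

*Step 4: the last row.* Define

\[
a=\sigma\bar y+tLz\qquad\text{where}\quad t=\frac{1-\sigma\langle\bar y,z\rangle}{\langle Lz,z\rangle}=1+O(\epsilon).
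\]

Then \(\langle a,z\rangle=1\). For small \(c_0\) we have \(|t|\le2\), so \(\|B(tz/\sigma)\|\le1/2\). Hence \(\theta\) is a second-order point of \(g_a\). Moreover, every unit \(e\in\mathcal T\) satisfies

\[
|\langle a-z,e\rangle|\le\sigma\min\{4w,\|\bar y\|\}+\|tLz-z\|=O(\epsilon). \tag{6.3}
\]

This is where we use the hypothesis \(\min\{s,w^2\}\le\epsilon^2\lambda^2\).

*Step 5: the other rows.* Let \(u=P_{W^\perp}z/\|P_{W^\perp}z\|^2\). Then \(u\perp W\), \(\langle u,z\rangle=1\) and \(\|u-z\|=O(\epsilon)\). We construct \(A_1\) with

\[
A_1^TA_1(x-z)=A_0^TA_0x,\qquad J^TA_1^TA_1J\succeq J^TA_0^TA_0J. \tag{6.4}
\]

- If \(\|\tilde x\|\le1\), take
\[
A_1=\big[A_0-A_0zu^T;\ \sqrt{-\alpha}\,u^T\big].
\]
Then \(A_1(x-z)=[\tilde x;-\sqrt{-\alpha}]\), and multiplying by \(A_1^T\) gives \(A_0^T\tilde x-\alpha u+\alpha u\). Also \(A_1J=[A_0J;0]\).
- If \(\|\tilde x\|>1\), let \(\beta=\alpha/\|\tilde x\|^2\), so that \(0\le\beta\le\beta\|\tilde x\|=O(\epsilon)\). Take
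\[
A_1=(1-\beta)^{-1/2}\big(A_0-(A_0z-\beta\tilde x)u^T\big).
\]
Then \(A_1(x-z)=(1-\beta)^{1/2}\tilde x\). Multiplying by \(A_1^T\) gives \(A_0^T\tilde x\), because \(A_0z-\beta\tilde x\perp\tilde x\). Also \(A_1J=(1-\beta)^{-1/2}A_0J\).

*Step 6: verification.* Set \(A=[A_1;a^T]\) and \(b=Az\). In both cases of Step 5, every unit \(e\in\mathcal T\) satisfies

\[
\|A_1e\|^2=\|A_0(e-\langle u,e\rangle z)\|^2+O(\epsilon)=1-\langle z,e\rangle^2+O(\epsilon)
\]

by (6.2). Together with (6.3), this gives \(\|Ae\|^2=1+O(\epsilon)\). So \(A\) satisfies \((\delta,\mathcal T)\)-RIP when \(c_0\) is small.

By (6.4) and \(\langle a,z\rangle=1\),

\[
A^TA(x-z)=A_0^TA_0x+(\langle a,x\rangle-1)a,\qquad J^TA^TAJ\succeq J^T(A_0^TA_0+aa^T)J .
\]

Substituting into (2.1) gives \(\nabla f(\theta)=\nabla g_a(\theta)=0\) and \(\nabla^2f(\theta)\succeq\nabla^2g_a(\theta)\succeq0\).

Finally, \(|\langle x,z\rangle|\le\|x\|\|P_Wz\|\le\|x\|/10\) for small \(c_0\). This implies \(\|x-z\|^2\ge0.99\). ∎

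### 6.2 Proof of Lemma 3.4

Every normalized pencil satisfies \(\sum_i\|B_i\|_F^2\le p\).

*Part 1.* We have \(\mathbb E\|B(\zeta)\|^2\le\mathbb E\|B(\zeta)\|_F^2\le p/N\).

*Part 2.* Let \(\varepsilon^{(l,1)},\dots,\varepsilon^{(l,d)}\), for \(1\le l\le r^\star\), be independent uniform sign vectors in \(\mathbb R^n\). Put

\[
\zeta=(r^\star N)^{-1/2}\sum_{l=1}^{r^\star}\varepsilon^{(l,1)}\otimes\cdots\otimes\varepsilon^{(l,d)} .
\]

Then \(\mathbb E\zeta\zeta^T=I/N\). The cross terms in \(\|\zeta\|^2\) from distinct unordered pairs are uncorrelated, so \(\operatorname{Var}\|\zeta\|^2\le2/N\). Chebyshev's inequality gives \(\mathbb P(\|\zeta\|<1/2)\le1/4\) for \(N\ge15\).

To bound \(X=\sqrt{r^\star N}\,B(\zeta)\), we apply (4.3) once for each mode. This iteration is due to Haagerup and Pisier [11]; see also [2]. It gives

\[
\mathbb E\|X\|_{S_{2j}}^{2j}\le(2j)^{dj}\sum_{\mathcal I\subseteq\{1,\dots,d\}}\|X_{\mathcal I}\|_{S_{2j}}^{2j}.
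\]

Here \(X_{\mathcal I}\) is a block matrix. Its block rows are indexed by the pairs \((l_m,i_m)_{m\in\mathcal I}\), and its block columns by \((l_m,i_m)_{m\notin\mathcal I}\). A block equals \(B_{i_1\cdots i_d}\) if \(l_1=\dots=l_d\), and is zero otherwise.

If \(\mathcal I\) is empty or full, then \(\|X_{\mathcal I}\|^2=r^\star\|\sum_iB_i^2\|\le r^\star\).

Otherwise, apart from zero rows and columns, \(X_{\mathcal I}\) is a direct sum of \(r^\star\) copies of an \(n^{|\mathcal I|}\times n^{d-|\mathcal I|}\) array of the blocks \(B_i\). Each block row and each block column of this array has norm at most one. Hence \(\|X_{\mathcal I}\|^2\le n^{\min\{|\mathcal I|,\,d-|\mathcal I|\}}\).

In all cases, \(\|X_{\mathcal I}\|^2\le n^{\lfloor d/2\rfloor}\). Each \(X_{\mathcal I}\) has rank at most \(p(r^\star n)^d\le n^{C_d}\). Taking \(j=\lceil\log n\rceil\), we obtain

\[
(\mathbb E\|X\|)^2\le C_d\,n^{\lfloor d/2\rfloor}\log^dn .
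\]

Dividing by \(r^\star n^d\) proves the claim.

*Part 3.* Let \(\zeta=k^{-1/2}\sum_{l=1}^k\varepsilon_l\mathbf e_{i_l}\), with independent signs \(\varepsilon_l\) and independent uniform coordinate vectors \(\mathbf e_{i_l}\). Again \(\mathbb E\zeta\zeta^T=I/N\) and \(\operatorname{Var}\|\zeta\|^2\le2/N\).

Let \(\Pi\) zero the \(h\) coordinates with the largest \(\|B_i\|\). The remaining coordinates satisfy \(\|B_i\|^2\le p/(h+1)\). Apply (4.4) to \(X_l=k^{-1/2}\varepsilon_lB(\Pi\mathbf e_{i_l})\), for which \(\sum_l\mathbb EX_l^2\preceq I/N\). This gives

\[
\mathbb E\|B(\Pi\zeta)\|\le\sqrt{\frac{2\log(2p)}N}+\frac{\log(2p)}3\sqrt{\frac p{k(h+1)}} .
\]

The claim follows because \(p\le N\). ∎

## 7 Proof of the Upper Bounds

### 7.1 Tensors

Identify tensors with \(n^{\lfloor d/2\rfloor}\times n^{\lceil d/2\rceil}\) matrices. A ground truth becomes a matrix \(Z\) of rank at most \(r^\star\).

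**Proposition 7.1.** *Let \(r=r^\star+\lceil17r^\star/(1-\delta)^2\rceil\). Take \(\Phi(U,V)=UV^T\), where each factor has \(r\) columns, and take \(R=0\). Let \(\mathcal T\) be the matrices of rank at most \(r+r^\star\). These choices satisfy the second claim of Theorem 1.3.*

*Proof.* The image of \(\Phi\) is closed, which gives attainment. The parameter count is immediate. For a Gaussian matrix \(G\), we have \(w\le\sqrt{r+r^\star}\,\mathbb E\|G\|\), which gives the width bound.

At a second-order point, write \(M=UV^T\), \(E=M-Z\) and \(S=A^TA(E)\). Then \(SV=0\) and \(S^TU=0\). Choose unit vectors \(u,v\) with \(u^TSv=-\|S\|\). The second-order condition in the direction \((u\xi^T,v\xi'^T)\), together with RIP, gives

\[
\|S\|\langle\xi,\xi'\rangle\le(\|V\xi\|+\|U\xi'\|)^2 .
\]

If \(V\xi=0\) for some \(\xi\ne0\), then taking \(\xi'=t\xi\) with \(t\downarrow0\) shows that \(S=0\). The same holds if \(U\) has a kernel. Otherwise, a change of variables \((U,V)\mapsto(UT,VT^{-T})\) arranges \(U^TU=V^TV\), and a least singular vector gives \(\|S\|\le4\sigma_r(M)\).

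By the Eckart–Young theorem, \(\|S\|\le4\|E\|_F/\sqrt{r-r^\star}\) in every case. Let \(P\) project onto the complement of the range of \(U\). Then \(PE=-PZ\) has rank at most \(r^\star\), so

\[
(1-\delta)\|E\|_F^2\le\langle S,E\rangle=\langle S,PE\rangle\le4\sqrt{\frac{r^\star}{r-r^\star}}\,\|E\|_F^2 .
\]

The choice of \(r\) forces \(E=0\). ∎

### 7.2 Sparse vectors

We cover the coordinates by overlapping buckets, arrange each bucket as an \(\ell\times\ell\) matrix, and factor each matrix at constant rank. The buckets are chosen so that the nonzero entries of any \(k\)-sparse vector can be assigned to different buckets.

**Lemma 7.2.** *Let \(\ell^2k\le N\) and \(H=\lceil48N\log N/\ell^2\rceil\). There exist \(H\) subsets of \(\{1,\dots,N\}\), each of size \(\ell^2\), such that any \(k\) coordinates can be matched to distinct subsets that contain them.*

*Proof.* Form each subset from \(\ell^2\) independent uniform draws. A fixed set of \(j\le k\) coordinates meets a given subset with probability at least \(1-e^{-j\ell^2/N}\ge j\ell^2/(2N)\). So it meets at least \(24j\log N\) subsets in expectation. By the Chernoff bound, it meets fewer than \(j\) with probability at most \(N^{-3j}\). Since \(\sum_{j\ge1}N^jN^{-3j}<1\), Hall's condition holds for some outcome. Pad the subsets to size \(\ell^2\). ∎

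Let \(\mathcal E_j:\mathbb R^{\ell\times\ell}\to\mathbb R^N\) place the entries of a matrix on the \(j\)-th bucket. Set \(\mu=(1-\delta)\epsilon^2/2\) and \(r=\lceil9/\mu^2\rceil\). The parameters are \(U_j,V_j\in\mathbb R^{\ell\times r}\) for \(1\le j\le H\). Write

\[
M_j=U_jV_j^T,\qquad t=\tfrac12\sum_j\big(\|U_j\|_F^2+\|V_j\|_F^2\big),
\]

and define

\[
\Phi=\sum_j\mathcal E_j(M_j),\qquad R=\frac\mu2\sum_j\|M_j\|_F^2+\frac\mu{2k}\,t^2. \tag{7.1}
\]

For the RIP hypothesis, define

\[
\|e\|_\#=\min\Big\{\sum_j\|E_j\|_*:\ \sum_j\mathcal E_j(E_j)=e\Big\},\qquad\mathcal T=\Big\{e:\|e\|_\#\le\frac{3\sqrt k}\epsilon\|e\|\Big\}. \tag{7.2}
\]

We have \(\mathcal K\subseteq\mathcal T\), because \(\|z\|_\#\le\|z\|_1\le\sqrt k\|z\|\) for \(z\in\mathcal K\).

**Proposition 7.3.** *The formulation (7.1) and the cone (7.2) satisfy the second claim of Theorem 1.4.*

*Proof.* The regularizer is coercive, which gives attainment. There are \(p=2r\ell H\) parameters. By duality and Gaussian concentration,

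\[
w\le\frac{3\sqrt k}\epsilon\,\mathbb E\max_j\|\mathcal E_j^*(g)\|\le\frac{3\sqrt k}\epsilon\big(2\sqrt\ell+\sqrt{2\log H}\big).
\]

These give the stated bounds on \(s\) and \(w^2\).

Consider a second-order point. Write \(x=\Phi(\theta)\), \(e=x-z\), \(\tau=\mu t/k\) and

\[
G_j=\mathcal E_j^*(A^TAe)+\mu M_j .
\]

The first-order conditions read

\[
G_jV_j+\tau U_j=0,\qquad G_j^TU_j+\tau V_j=0. \tag{7.3}
\]

They imply \(\sum_j\langle G_j,M_j\rangle=-\tau t\). They also imply \(U_j^TU_j=V_j^TV_j\) if \(\tau>0\), and this identity is trivial if \(\tau=0\). Hence \(\|M_j\|_F=\|U_j^TU_j\|_F\), and there is a unit \(\xi\in\mathbb R^r\) with

\[
\|U_j\xi\|^2=\|V_j\xi\|^2\le\|M_j\|_F/\sqrt r .
\]

We claim that

\[
\|G_j\|\le\tau+\mu\|M_j\|_F. \tag{7.4}
\]

We may assume that \(\|G_j\|>\tau\). Choose unit vectors with \(G_jv=-\|G_j\|u\) and \(G_j^Tu=-\|G_j\|v\). By (7.3),

\[
\|G_j\|V_j^Tv=\tau U_j^Tu,\qquad\|G_j\|U_j^Tu=\tau V_j^Tv,
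\]

so \(U_j^Tu=V_j^Tv=0\).

Now move \((U_j,V_j)\) in the direction \((u\xi^T,v\xi^T)\). The first derivative of \(t\) is zero, and its second derivative is \(2\). The first derivative of \(M_j\) has rank at most two, so its image under \(\mathcal E_j\) lies in \(\mathcal T\). Its squared norm is \(2\|U_j\xi\|^2\). The second derivative of \(M_j\) is \(2uv^T\). The second-order condition therefore gives

\[
0\le-2\|G_j\|+2\tau+2(1+\delta+\mu)\|M_j\|_F/\sqrt r .
\]

This proves (7.4), because \(1+\delta+\mu\le3\le\mu\sqrt r\).

By Lemma 7.2, we can write \(z=\sum_j\mathcal E_j(Z_j)\), where each \(Z_j\) has at most one nonzero entry and each nonzero entry of \(z\) is used once. Let \(\nu^2=\sum_j\|M_j\|_F^2\). Using (7.4) and Cauchy–Schwarz,

\[
\begin{aligned}
\|Ae\|^2&=\sum_j\langle G_j-\mu M_j,\ M_j-Z_j\rangle\\
&\le-\tau t-\mu\nu^2+\tau\sqrt k\,\|z\|+2\mu\nu\|z\| .
\end{aligned}
\]

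Substituting \(\tau=\mu t/k\) and completing squares yields

\[
\|Ae\|^2+\mu(\nu-\|z\|)^2+\mu\Big(\frac t{\sqrt k}-\frac{\|z\|}2\Big)^2\le\frac54\mu\|z\|^2 .
\]

In particular, \(t\le2\sqrt k\|z\|\). Since \(\sum_j\|M_j\|_*\le t\), we get \(\|e\|_\#\le3\sqrt k\|z\|\).

Suppose that \(\|e\|>\epsilon\|z\|\). Then \(e\in\mathcal T\), and RIP gives \(\|Ae\|^2>(1-\delta)\epsilon^2\|z\|^2=2\mu\|z\|^2\). This contradicts the last display. ∎

## 8 Concluding Remarks

Overparameterization by a constant factor gives a benign landscape for low-rank matrices [26]. For tensors and sparse vectors, the required factor grows polynomially with the dimension, and no choice of polynomial parameterization or regularizer avoids this. By Theorem 3.3, a lower bound for another model needs only an estimate on \(\mathbb E\|B(\zeta)\|\). Matrices that are both sparse and of low rank are a natural next case.

The results leave several questions open. The lower bounds concern guarantees that hold for every RIP operator, and we do not prove that a typical Gaussian operator has a spurious point. They produce second-order points, which may be degenerate; only Proposition 2.1 produces true local minima. They do not cover other losses, or formulations that are built from \(A\) and \(b\). The formulation in Theorem 1.4 achieves any prescribed relative accuracy, but we do not know whether exact recovery is possible at the same size. Finally, we have not determined the logarithmic factors or the optimal dependence on \(\delta\).
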